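# The Sharp Dependence of the ABC Smoothing Error on Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian computation (ABC) replaces the observation density of a hidden Markov model by a blurred version. Known bounds on the resulting smoothing error are linear in the tolerance $\epsilon$, with constants that grow polynomially in the mixing constant $\rho$ of the hidden chain. We study how far they can be improved for data drawn from the model. Let $\chi^2$ be the largest chi-square divergence between the exact and blurred densities, so that $\chi=\mathcal O(\epsilon)$ in the usual Lipschitz setting. Under overlap and identifiability conditions on the observations, the time-averaged mean-square ABC error is $\mathcal O(\chi\sqrt{\log\rho})$ at every horizon. For each fixed $a>0$, we construct models that attain this order when $\chi$ is small and $\chi^{-a}\le\log\rho\le\chi^{-2}$. For each fixed $\theta>0$, the construction also gives an error of at least $\chi^{1+\theta}$ with $\rho$ polynomial in $1/\chi$, although the corresponding filtering error is $\mathcal O(\chi^2)$. In a second example, $\log\rho$ is of order $\chi^{-2}$ and the exact smoother recovers the signal almost perfectly, while the ABC smoother makes an error of order one.

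## 1 Introduction

A hidden Markov model (HMM) consists of an unobserved Markov chain $X_1,\dots,X_n$ and observations $Y_1,\dots,Y_n$. The chain has transition density $f$. Given the chain, the observations are independent, and $Y_t$ has density $g(X_t,\cdot)$. For a function $v$ with values in $[0,1]$, the smoother estimates the signal $v(X_t)$ by
$$\hat v_t=\mathbb E[v(X_t)\mid Y_{1:n}].$$
When $g$ can be sampled but not evaluated, ABC computes the same expectation under a blurred density $g^\epsilon$. We denote the result by $\hat v_t^\epsilon$.

Martin, Jasra, Singh, Whiteley and McCoy [10, Theorem 2.1] extended the filtering analysis of [8] to smoothed additive functionals. They assume that $f$ and $g$ lie between $\rho^{-1}$ and $\rho$, and that $g$ is Lipschitz in the observation. Their bound holds for every data record, so choosing the summands to be $\pm v$ gives
$$\sum_{t=1}^n|\hat v_t^\epsilon-\hat v_t|\le C\epsilon n.\tag{1}$$
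Later bounds of this kind cover estimated parameters [4], biased density estimators [6] and variational approximations [2]. These arguments use the forgetting of the hidden chain, and their constants are polynomial in $\rho$. For a chain with $d$ independent coordinates, $\rho$ is typically exponential in $d$. The bounds then require an exponentially small tolerance, even when the observations are scalar.

We take the data to be generated by the model and consider
$$R_n=\frac1n\sum_{t=1}^n\mathbb E\big[(\hat v_t^\epsilon-\hat v_t)^2\big].$$
By orthogonality, $R_n$ is exactly the amount that ABC adds to the mean-square error of the estimated signal. We have two objectives:

1. to find the best bound on $R_n$ in terms of the tolerance and $\rho$;
2. to decide whether smoothing needs a smaller tolerance than filtering.

The closest work outside the ABC literature expresses relative entropy as the excess loss of a mismatched estimator. See [12, 15] for Gaussian noise and [7] for discrete channels. For smoothing, those identities integrate the loss over noise levels, whereas $R_n$ is the loss at a single level. We know of no earlier bound on $R_n$ that is logarithmic in $\rho$, nor of a matching example.

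With $\chi$ the size of the ABC perturbation, defined in (2), our contributions are as follows.

- Under assumption (A1) below, $R_n\le C\chi\sqrt{\log\rho}$ for every $n$ (Theorem 2.1).
- This order is attained when $\chi$ is small and $\log\rho$ lies between any fixed positive power of $1/\chi$ and $\chi^{-2}$ (Theorem 4.1). In the same models the filtering error is $\mathcal O(\chi^2)$.
- When $\chi^2\log\rho$ exceeds a constant, ABC smoothing can fail even for a fixed, smooth, positive observation density (Theorem 4.2 and Remark 4.2).

Section 2 gives the upper bound. Section 3 describes the hidden chains used in the examples, and Section 4 states the lower bounds. Section 5 records what remains open. Proofs are collected in the appendices.

### 1.1 Notations

We write $Y=Y_{1:n}$, and $Y_{-t}$ for the record with $Y_t$ removed. For a probability measure $\mu$ on the state space, $\mu g(y)=\int\mu(dx)g(x,y)$. The posterior obtained from $\mu$ and one observation $y$ is $\mu^y$ under $g$, and $\mu^{y,\epsilon}$ under $g^\epsilon$.

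Relative entropy is $\mathrm{KL}$, and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. We use $\|p-q\|_1\le2H$ and $H^2\le\mathrm{KL}(p\|q)\le\int(p-q)^2/q$. Logarithms are natural unless marked otherwise.

## 2 ABC Approximation

### 2.1 ABC Smoothing Approximation

As in [5, 10], the ABC smoother is the exact smoother of the HMM with the same hidden chain and observation density
$$g^\epsilon(x,y)=\int g(x,u)\,\phi_\epsilon(u,y)\,du,$$
where $\phi_\epsilon$ is a Markov transition density. The standard choice adds to $u$ an independent variable $\epsilon Z$, where $Z$ has density $\phi$. We write $\mathbb P^\epsilon$ and $\mathbb E^\epsilon$ for this model, and set
$$\chi^2=\sup_x\int\frac{(g(x,y)-g^\epsilon(x,y))^2}{g^\epsilon(x,y)}\,dy.\tag{2}$$
For example, suppose the observations lie on a torus, $g$ is bounded below and uniformly Lipschitz in $y$, and $\phi$ has a first moment. Then $\chi=\mathcal O(\epsilon)$.

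### 2.2 ABC Error

The initial law of the chain is arbitrary. Our assumption has three parts.

**(A1)**

1. For some $\rho\ge e$, $\rho^{-1}\le f(x,x')\le\rho$ for all $x,x'$.
2. The densities $g,g^\epsilon$ are positive and $\chi\le1$. There are $\alpha>0$ and a probability density $\nu$ such that $g(x,\cdot)\ge\alpha\nu$ and $g^\epsilon(x,\cdot)\ge\alpha\nu$ for all $x$.
3. There is $\Lambda<\infty$ such that, for all probability measures $\mu,\tilde\mu$,
$$\int\big(\mu^y(v)-\tilde\mu^y(v)\big)^2\mu g(y)\,dy\le\Lambda H^2(\mu g,\tilde\mu g).\tag{3}$$

Part 3 is an identifiability condition for a single observation and does not involve the chain. It holds if $v$ is $\{0,1\}$-valued and $g(x,\cdot)=g_{v(x)}$ with $g_0\ne g_1$ (Lemma A.3).

It also holds if $v$ and $g$ depend on $x$ through a finite label whose observation densities are linearly independent and have bounded ratios. Indeed, the difference of posterior means is then at most a constant times the $L^1$ distance between the label laws. That distance is at most a constant times $\|\mu g-\tilde\mu g\|_1$. In both cases the hidden state space is arbitrary.

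#### 2.2.1 Result

The next two statements are proved in Appendix A.

**Theorem 2.1.** *Assume (A1). For every $n\ge1$,*
$$R_n\le\frac{44(3+\sqrt\Lambda)^2}{\alpha}\,\chi\sqrt{\log\rho}.$$

For comparison, two related errors do not depend on $\rho$ at all. The first bound below is a standard use of the chain rule for relative entropy (compare [7, 15]).

**Proposition 2.1.** *Let the hidden chain be arbitrary and assume (A1)(2).*

*(i) Under (A1)(3),*
$$\frac1n\sum_{t=1}^n\mathbb E\Big[\big(\mathbb E^\epsilon[v(X_t)|Y_{1:t}]-\mathbb E[v(X_t)|Y_{1:t}]\big)^2\Big]\le4(3+\sqrt\Lambda)^2\chi^2.$$

*(ii) If $v(x)=\int\zeta(y)g(x,y)\,dy$ with $|\zeta|\le W$, then*
$$\mathbb E\Big|\sum_{t=1}^n(\hat v_t^\epsilon-\hat v_t)\Big|\le6Wn\chi.$$

**Remark 2.1.** The condition $\chi^2\log\rho\to0$ also gives consistency for continuous signals. Suppose that $v$ and $g$ depend on $x$ through a signal in a compact metric space, and that the observation space is compact. Suppose also that $v$ and $g$ are continuous, and that $\mu g$ determines the law of the signal. By compactness, the left side of (3) is at most $\delta+\Lambda_\delta H^2$ for each $\delta>0$. Under (A1)(1–2), the same proof gives $R_n\le2\delta+C_\delta\chi\sqrt{\log\rho}$.

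## 3 Coded Hidden Chains

### 3.1 A Convolutional Code

We use a random code of the type analysed by Viterbi [14]. Fix a rate $r\in(0,1]$, a memory $k$ and a length $N\le k^2$ such that $T=\lfloor rN\rfloor-k\ge1$. For $1\le j\le N$ define the window
$$W_j=\{i\in\{1,\dots,T\}:\ rj-k<i\le rj\}.$$
A message $u\in\{0,1\}^T$ has code bits $c_j(u)=\Phi_j(u_{W_j})$. All values of all the functions $\Phi_j$ are independent fair bits. For fixed $\Phi_j$ and a uniform message, the code bits are generated by a time-inhomogeneous Markov chain that stores the current window.

### 3.2 Secret Sharing on a Tree

A *scheme* with $m$ shares consists of a vector $\beta\in\mathbb F_2^m$ and a binary matrix $G$ with $m$ columns. It turns a bit $z$ into the shares $z\beta+\xi G$, where $\xi$ is a fresh uniform vector.

For a set $U$ of positions, put $F(U)=1$ if $\beta_U$ is outside the row space of $G_U$, and $F(U)=0$ otherwise. The function $F$ is increasing. If $F(U)=1$, the shares in $U$ determine $z$. If $F(U)=0$, their law does not depend on $z$.

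We use random schemes, as in [3], and compose them along a tree, as in [1]. The tree has depth $D$, and each node at height $i$ has $m_i$ children. Each internal node shares its bit among its children, using its own independently drawn scheme. There are $M=m_1\cdots m_D$ leaves.

Erase each leaf independently with probability $1/2$. A leaf is *open* if it is not erased. An internal node is open if the set $U$ of its open children has $F(U)=1$. A leaf is *pivotal* if changing whether it is open changes whether the root is open. The connection between pivotal coordinates and erasure decoding is familiar from [9].

### 3.3 Outline of the Main Example

The chain chooses one of two regimes. In the *coded* regime, the root bits of $N\asymp k^2$ trees form a codeword. In the *free* regime they are independent. The signal is the sequence of all $n=NM$ leaves.

In the coded regime, the observed leaves favour the truth by a log-likelihood ratio of order $k$ only. A second coordinate of the observation gives ABC a preference of order $n\chi^2$ for the free regime. This preference is an instance of the ABC parameter bias studied in [5]. It prevails when $M$ is a large multiple of $1/(k\chi^2)$.

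The wrong regime then spoils the estimate at every erased pivotal leaf. For fixed $D$, such leaves make up a fraction of order at least $M^{-1/2}\asymp\chi\sqrt k$. The chain stores only about $k+\sum_i m_i$ bits, which allows $k\asymp\log\rho$.

## 4 Lower Bounds

### 4.1 Set-Up

Let $\mathbb T=\mathbb R/\mathbb Z$. In the main example each state $x$ carries a bit $v(x)$ and a cube root of unity $b(x)$. An observation is a pair $(y',y'')\in\{0,1,*\}\times\mathbb T$, with density
$$g(x,(y',y''))=e_{v(x)}(y')\Big(1+\tfrac12\mathrm{Re}\big(b(x)e^{2\pi\mathrm iy''}\big)\Big).\tag{4}$$
Here $e_z(*)=1/2$, $e_z(z)=(1-\tau)/2$ and $e_z(1-z)=\tau/2$, where $\tau=4/\rho$. Thus the bit is flipped with probability $\tau$ and then erased with probability $1/2$.

ABC matches $y'$ exactly and adds $\epsilon Z$ to $y''$. The density $\phi$ of $Z$ is arbitrary. The effect is to replace $b(x)$ in (4) by $\lambda b(x)$, where $\lambda=\mathbb E e^{-2\pi\mathrm i\epsilon Z}$. The second factor in (4) stays in $[1/2,3/2]$, and its change has squared $L^2$ norm $|1-\lambda|^2/8$. Therefore $\chi$ does not depend on $\tau$, and
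$$\frac{|1-\lambda|^2}{12}\le\chi^2\le\frac{|1-\lambda|^2}{4}.\tag{5}$$
As $\epsilon\to0$, we have $\chi\asymp\epsilon$ if $\phi$ has a finite non-zero mean. We have $\chi\asymp\epsilon^2$ if $\phi$ is centred with finite variance.

For $\rho\ge16$, the density $g$ lies between $\rho^{-1}$ and $\rho$ and is $\pi/2$-Lipschitz in $y''$, as required in [10]. Assumption (A1)(2) holds with $\alpha=1/4$ and $\nu$ uniform on $\{*\}\times\mathbb T$. By Lemma A.3, (A1)(3) holds with $\Lambda=160$. The constant in Theorem 2.1 is therefore absolute for these models.

Transition densities on finite spaces are taken with respect to the uniform probability.

### 4.2 Results

Both theorems are proved in Appendix B.

**Theorem 4.1.** *There are absolute constants $0<c<1<C$ with the following property. Suppose that an integer $D\ge1$ satisfies*
$$CD\chi^{-2/D}\le\log\rho\le\chi^{-2}.$$
*Then there are a horizon $n$ and a finite homogeneous chain with $\rho^{-1}\le f\le\rho$ for which the observation model (4) gives*
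$$R_n\ge c^D\chi\sqrt{\log\rho}.$$

**Remark 4.1.** Two choices of $D$ are of interest.

- Fix $a>0$ and take $D>2/a$. For small $\chi$ and $\chi^{-a}\le\log\rho\le\chi^{-2}$, Theorems 2.1 and 4.1 agree up to a factor depending only on $a$.
- Fix $\theta>0$ and take $D=\lfloor\theta\log(1/\chi)/\log(1/c)\rfloor$. Then $c^D\ge\chi^\theta$, and $\chi^{-2/D}$ stays bounded as $\chi\to0$. Hence $R_n\ge\chi^{1+\theta}$ for small $\chi$, with $\rho=\chi^{-A}$ and $A$ depending only on $\theta$.

So polynomial mixing constants already allow the mean-square smoothing error to approach $\chi$, while the filtering error remains $\mathcal O(\chi^2)$.

The second result does not use erasures. Let $g_0,g_1$ be positive densities with
$$K^{-1}\le g_0/g_1\le K,\qquad\|g_0-g_1\|_1\ge\Delta>0.$$
Take any ABC kernel for which the blurred densities are positive. For a fair bit $A$ and one observation $Y_1\sim g_A$, let $\pi(\cdot|Y_1)$ and $\pi^\epsilon(\cdot|Y_1)$ be the exact and ABC posteriors. The one-observation ABC error is
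$$\gamma=\mathbb E\log\frac{\pi(A|Y_1)}{\pi^\epsilon(A|Y_1)}.$$
The chain rule gives $0\le\gamma\le\chi^2$. This quantity acts as a loss of rate, as in mismatched decoding [11].

**Theorem 4.2.** *For $\delta\in(0,1)$ there is $C=C(K,\Delta,\delta)$ with the following property. Suppose that $0<\gamma\le1/(2+2K)$ and $\log\rho\ge C\chi^2/\gamma^2$. Then there are a horizon $n$, a finite homogeneous chain with $\rho^{-1}\le f\le\rho$, and a $\{0,1\}$-valued function $v$ such that, for $g(x,\cdot)=g_{v(x)}$,*
$$\frac1n\sum_t\mathbb E\big[(\hat v_t-v(X_t))^2\big]\le\delta,\qquad\frac1n\sum_t\mathbb E\big[(\hat v_t^\epsilon-v(X_t))^2\big]\ge\frac1{40(1+K)^2}.$$

**Remark 4.2.** On $\mathbb T$, take $g_0=1+s$ and $g_1=1-s$, where $\int s=0$ and $|s|\le1/2$. Let $s^\epsilon$ be the blurred version of $s$. The law of $Y_1$ is uniform under both models, so $\gamma$ is the average of the two divergences $\mathrm{KL}(g_z\|g_z^\epsilon)$. It follows that
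$$\gamma\ge\|s-s^\epsilon\|_2^2/6\ge\chi^2/12.$$
Failure therefore occurs for some chain once $\chi^2\log\rho$ exceeds a constant. By Theorem 2.1, it occurs for no chain when $\chi^2\log\rho$ is small.

For the indicator kernel, this locates the critical tolerance in two cases.

- For $s(y)=\frac12\cos2\pi y$, we have $\chi\asymp\epsilon^2$. The critical tolerance has order $(\log\rho)^{-1/4}$.
- For $s(y)=\frac14\cos2\pi y+\epsilon\cos(2\pi\lceil1/\epsilon\rceil y)$, which is Lipschitz uniformly in $\epsilon\le1/4$, we have $\chi\asymp\epsilon$. So under a Lipschitz condition alone, the critical order is $(\log\rho)^{-1/2}$.

## 5 Summary

For data from the model, and under (A1), a perturbation $\chi\ll(\log\rho)^{-1/2}$ suffices for accurate ABC smoothing. This order cannot be relaxed. The mean-square bound $\chi\sqrt{\log\rho}$ is optimal up to constants in the first range of Remark 4.1. Filtering has no such restriction, and neither do the fixed additive functionals of Proposition 2.1(ii).

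Two rates remain undetermined. When $\log\rho=\chi^{-o(1)}$, the factor $c^D$ separates our bounds. For the sum of absolute errors in (1), the expectation lies between $nR_n$ and $n\sqrt{R_n}$, so we obtain its consistency threshold but not its exact order. We have not treated Monte Carlo error.

## Appendix A: Upper Bound

Let $p$ and $q$ be the densities of $Y$ under $\mathbb P$ and $\mathbb P^\epsilon$. For a set of times $B$, let $\psi_B$ be the log-ratio of the two marginal densities of $Y_B$. Write $\psi=\log(p/q)(Y)$.

The likelihood ratio of $(X_{1:n},Y_B)$ has second moment at most $(1+\chi^2)^{|B|}$ under $\mathbb P^\epsilon$. Jensen's inequality then gives
$$\mathbb Ee^{\psi_B}\le e^{|B|\chi^2},\qquad\mathbb Ee^{-\psi_B}=1,\qquad\mathrm{KL}(p\|q)\le n\chi^2.\tag{6}$$
In particular, the entropy inequality shows that every bounded function $h$ satisfies
$$\mathbb Eh(Y)\le n\chi^2+\log\mathbb E^\epsilon e^{h(Y)}.\tag{7}$$
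We may assume $\chi>0$.

*Proof of Theorem 2.1.* Let $\mu_t$ and $\tilde\mu_t$ be the laws of $X_t$ given $Y_{-t}$ under $\mathbb P$ and $\mathbb P^\epsilon$. Then $\hat v_t=\mu_t^{Y_t}(v)$ and $\hat v_t^\epsilon=\tilde\mu_t^{Y_t,\epsilon}(v)$. The conditional densities of $Y_t$ given $Y_{-t}$ are $p_t=\mu_tg$ and $q_t=\tilde\mu_tg^\epsilon$. Apply Lemma A.2 conditionally on $Y_{-t}$ to obtain
$$R_n\le2(3+\sqrt\Lambda)^2\Big(\chi^2+\frac1n\sum_t\mathbb E\,\mathrm{KL}(p_t\|q_t)\Big).$$
Lemma A.1 completes the proof. ∎

*Proof of Proposition 2.1.* For (i), apply Lemma A.2 to the two laws of $X_t$ given $Y_{1:t-1}$. The expected relative entropies add up to $\mathrm{KL}(p\|q)\le n\chi^2$.

For (ii), put $V=\sum_t(v(X_t)-\zeta(Y_t))$. The sum to be bounded equals $\mathbb E^\epsilon[V|Y]-\mathbb E[V|Y]$. Define $V'$ in the same way, with $v$ replaced by $\int\zeta g^\epsilon$. Then $|V-V'|\le Wn\chi$. Under $\mathbb P^\epsilon$ and given the chain, $V'$ is a sum of independent centred terms, each with range at most $2W$.

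Suppose $n\chi^2\ge1$. The inequalities of Hoeffding and Jensen give
$$\mathbb E^\epsilon\exp\big(\theta|\mathbb E^\epsilon[V'|Y]|\big)\le2e^{\theta^2nW^2/2}.$$
Using (7) with $\theta=2\chi/W$ yields $\mathbb E|\mathbb E^\epsilon[V'|Y]|\le2Wn\chi$. Also $\mathbb E|V|\le W\sqrt n\le Wn\chi$. The total is at most $4Wn\chi$.

Suppose $n\chi^2<1$, and let $\mathcal L=d\mathbb P/d\mathbb P^\epsilon$ on the joint space. By Bayes' formula,
$$e^\psi\big(\mathbb E[V|Y]-\mathbb E^\epsilon[V|Y]\big)=\mathbb E^\epsilon[(\mathcal L-1)V|Y]-(e^\psi-1)\mathbb E^\epsilon[V|Y].$$
In $L^2(\mathbb P^\epsilon)$, both $\mathcal L-1$ and $e^\psi-1$ have norm at most $\sqrt{2n}\,\chi$, and $V$ has norm at most $2W\sqrt n$. Cauchy–Schwarz gives the bound $4\sqrt2\,Wn\chi$. ∎

### A.1 Technical Results

The sum in the first lemma is the erasure divergence of [13].

**Lemma A.1.** *Under (A1)(1–2),*
$$\sum_t\mathbb E\,\mathrm{KL}(p_t\|q_t)\le21\alpha^{-1}n\chi\sqrt{\log\rho}.$$

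*Proof.* Set $\kappa=\log\rho$ and $\sigma_t=1-\nu(Y_t)/g(X_t,Y_t)$. Given the chain, the $\sigma_t$ are independent, bounded and centred, with variances at most $1/\alpha$. Moreover,
$$\mathbb E[\sigma_t|Y]=1-\nu(Y_t)/p_t(Y_t).$$
The difference $\psi-\log(p_t/q_t)(Y_t)$ is a function of $Y_{-t}$, and is integrable by (6). Hence
$$\mathbb E[\psi\sigma_t]=\mathbb E\int(p_t-\nu)\log\frac{p_t}{q_t}.$$
Since $\log x\le x-1$, it follows that
$$\sum_t\mathbb E\,\mathrm{KL}(p_t\|q_t)\le\mathbb E\Big[\psi\sum_t\sigma_t\Big]+\mathbb Es(Y),\qquad s(Y)=\sum_t\Big(\frac{\nu(Y_t)}{q_t(Y_t)}-1\Big).\tag{8}$$

*The second term.* Under $\mathbb P^\epsilon$, the variable $s(Y)$ is the conditional expectation given $Y$ of
$$\sum_t\Big(\frac{\nu(Y_t)}{g^\epsilon(X_t,Y_t)}-1\Big).$$
Given the chain, these summands are independent and centred, with range at most $1/\alpha$. Thus $\mathbb E^\epsilon e^{\theta s(Y)}\le\exp(\theta^2n/(8\alpha^2))$. Taking $\theta=\sqrt8\,\alpha\chi$ in (7) gives $\mathbb Es(Y)\le n\chi/\alpha$.

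*The first term.* We first show that
$$\|\psi_B\|_{L^2(\mathbb P)}\le u+2\sqrt u,\qquad u=|B|\chi^2.\tag{9}$$
If $u\le1$, then $x^2\le e^x+e^{-x}-2$ and (6) give $\mathbb E\psi_B^2\le e^u-1\le2u$. If $u>1$, use $|\psi_B|\le u+(\psi_B-u)_++(\psi_B)_-$. By (6), each of the last two variables exceeds $x$ with probability at most $e^{-x}$. Their supports are disjoint, so their sum has $L^2$ norm at most $2$. This proves (9).

Next, the law of the chain has density
$$\frac{f(x_t,x_{t+1})}{\mathbb Ef(X_t,x_{t+1})}\in[\rho^{-2},\rho^2]$$
with respect to the product of the laws of $X_{1:t}$ and $X_{t+1:n}$. Let $B$ be an interval, with earlier times $B^-$ and later times $B^+$. Cutting at both ends of $B$, for both $p$ and $q$, gives
$$|\psi-\psi_{B^-}-\psi_B-\psi_{B^+}|\le8\kappa.$$
The sum $\sigma_B=\sum_{t\in B}\sigma_t$ is orthogonal to functions of the observations outside $B$. Therefore
$$\mathbb E[\psi\sigma_B]\le\big(|B|\chi^2+2\chi\sqrt{|B|}+8\kappa\big)\sqrt{|B|/\alpha}.$$
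The term $8\kappa$ is absent when $B$ is the whole record.

Let $\ell=\lceil\kappa/\chi^2\rceil\le2\kappa/\chi^2$. If $n\le\ell$, use a single interval. Otherwise use at most $2n/\ell$ intervals of length at most $\ell$. In either case,
$$\mathbb E\Big[\psi\sum_t\sigma_t\Big]\le\frac n{\sqrt\alpha}\Big(\chi^2\sqrt\ell+2\chi+\frac{16\kappa}{\sqrt\ell}\Big)\le\frac{20n\chi\sqrt\kappa}{\sqrt\alpha}.$$
Substitute both estimates in (8), and use $\alpha\le1\le\kappa$. ∎

The other two lemmas use the following fact about joint laws $P,Q$ of a pair $(X,Y)$:
$$\mathbb E_PH^2\big(P(\cdot|Y),Q(\cdot|Y)\big)\le4H^2(P,Q).\tag{10}$$
Indeed, the left side equals $H^2(P,P_YQ(\cdot|Y))$. Now apply the triangle inequality through $Q$, together with $H(P_Y,Q_Y)\le H(P,Q)$.

**Lemma A.2.** *Under (A1)(2–3), for all $\mu,\tilde\mu$,*
$$\int\big(\mu^y(v)-\tilde\mu^{y,\epsilon}(v)\big)^2\mu g(y)\,dy\le2(3+\sqrt\Lambda)^2\big(\mathrm{KL}(\mu g\|\tilde\mu g^\epsilon)+\chi^2\big).$$

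*Proof.* Put $H_1=H(\mu g,\tilde\mu g)$. The triangle inequality gives $H_1\le\mathrm{KL}(\mu g\|\tilde\mu g^\epsilon)^{1/2}+\chi$.

Let $d(y)=\tilde\mu^y(v)-\tilde\mu^{y,\epsilon}(v)$. By (10), $\|d\|_{L^2(\tilde\mu g)}\le2\chi$. Since $|d|\le1$, this gives $\|d\|_{L^2(\mu g)}\le2\chi+H_1$. By (3), the square root of the integral is at most $(1+\sqrt\Lambda)H_1+2\chi$, which suffices. ∎

**Lemma A.3.** *Suppose that $v$ is $\{0,1\}$-valued and $g(x,(y',y''))=e_{v(x)}(y')g''(x,y'')$ is a product of positive densities. If $\|e_0-e_1\|_1\ge\Delta>0$, then (3) holds with $\Lambda=32(1+\Delta^{-2})$. The coordinate $y''$ may be absent.*

*Proof.* First omit $y''$. Put $h=\mu g$, $\tilde h=\tilde\mu g$ and $d=\mu(v)-\tilde\mu(v)$. The posterior means differ by $de_0e_1/(h\tilde h)$. Both $h$ and $\tilde h$ are at least $e_0\wedge e_1$, so the integrand in (3) is at most
$$\frac{d^2(e_0\vee e_1)^2}{h\vee\tilde h}\le\frac{2(h-\tilde h)^2}{h\vee\tilde h}+2d^2(e_0\wedge e_1).$$
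Its integral is at most $8H^2(h,\tilde h)+2d^2$. Since $|d|\Delta\le2H(h,\tilde h)$, this proves (3) with constant $8(1+\Delta^{-2})$. In general, apply this bound conditionally on $y''$ and then use (10). ∎

## Appendix B: Lower Bounds

Each proof first builds a time-inhomogeneous chain with zero transitions allowed. Lemma B.4 then converts it into a chain satisfying (A1)(1).

*Proof of Theorem 4.1.*

**Parameters.** Set
$$k=\lfloor10^{-5}\log\rho\rfloor,\qquad N=\lfloor k^2/250\rfloor,\qquad L=\frac{2000k}{N\chi^2}.$$
By increasing $C$, we may assume that $k$ is as large and $\chi$ as small as needed. Then $1\le L\le\chi^{-2}$, and (5) gives $|\lambda|\ge1/2$.

Start with $m_1=\dots=m_D=\lfloor L^{1/D}\rfloor$. Increase successive factors by one until their product $M$ reaches $L$. Each increase at most doubles the product, so $L\le M\le2L$. With $n=NM$,
$$2000k\le n\chi^2\le4000k,\qquad M\le\frac{2\cdot10^6}{k\chi^2},\qquad\sum_im_i\le\frac{2\log\rho}C.\tag{11}$$

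**The chain.** Take $N$ independent trees from Lemma B.3, and let $r\in[1/3,2/3]$ be the probability that a root is open. Take the code of Section 3.1 with this rate.

The chain picks the coded or the free regime with equal probabilities. In the coded regime the root bits are $c_j(u^*)$, where $u^*$ is a uniform message. In the free regime they are independent fair bits. The values $v(X_t)$ list the leaves in order.

Given the regime, the labels $b(X_t)$ are i.i.d. and independent of the leaves. Their mean is $1/4$ in the coded regime and $1/(4\lambda)$ in the free regime. Such laws exist because the convex hull of the cube roots of unity contains the disc of radius $1/2$.

The state stores the regime, the label $b$, the message window, and the share vectors of the current leaf's ancestors. Thus $S=6\cdot2^{k+\sum m_i}$ states suffice. For now, take $\tau=0$ in (4), and denote the resulting error by $R_n^0$.

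**The posteriors.** Let $h,h^\epsilon$ be the exact and ABC densities of $Y_t''$ in the coded regime. Then
$$h(y)=1+\tfrac18\cos2\pi y,\qquad h^\epsilon(y)=1+\tfrac18\mathrm{Re}(\lambda e^{2\pi\mathrm iy}).$$
In the free regime, the ABC density of $Y_t''$ equals $h$. Denote its exact density by $\tilde h$.

Define $w_j(z)=2\cdot\mathbb I\{z=\text{root bit of tree }j\}$ if root $j$ is open, and $w_j(z)=1$ otherwise. By Lemma B.3(i), $w_j(z)$ is the likelihood of the observed leaves of tree $j$, divided by its average over $z$. Put $w(u)=\prod_jw_j(c_j(u))$. Up to a factor common to each row, the posterior weights are

| | coded regime, message $u$ | free regime |
|---|---|---|
| exact | $2^{-T}w(u)$ | $\prod_t(\tilde h/h)(Y_t'')$ |
| ABC | $2^{-T}w(u)\prod_t(h^\epsilon/h)(Y_t'')$ | $1$ |

**A good event.** Condition on the coded regime and on $u^*$, and average over the code and the schemes. Let $\mathcal G$ be the event that conclusion (14) of Lemma B.1 holds and that
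$$\prod_t(\tilde h/h)(Y_t'')\le10,\qquad\prod_t(h^\epsilon/h)(Y_t'')\le e^{-6k}.\tag{12}$$
We claim that $\mathcal G$ has probability at least $1/2$, even conditionally on the schemes and erasures of any one tree.

The variables $\log_2w_j(c_j(u^*))$ are independent Bernoulli variables with mean $r$. Omit the tree on which we condition. By Kolmogorov's inequality, all centred partial sums of the others are at most $k/10$ in absolute value, with probability at least $1-25N/k^2\ge0.9$. Then (13) holds, because $k/5+1\le k/4$. In that case (14) fails with probability at most $2^{-k/4}$.

The first product in (12) has mean one, so it exceeds $10$ with probability at most $0.1$. For the second product, (5) gives
$$H^2(h,h^\epsilon)\ge\frac29\|h-h^\epsilon\|_2^2=\frac{|1-\lambda|^2}{576}\ge\frac{\chi^2}{144}.$$
Its square root therefore has mean at most $e^{-n\chi^2/288}$. By (11), the second inequality in (12) fails with probability at most $e^{-3k}$. The variables $Y_t''$ are independent of the trees, so the claim follows.

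**The error.** On $\mathcal G$, the table and (14) show that the exact posterior assigns mass at least $7/8$ to the coded regime with message $u^*$. The ABC odds of the coded regime are at most $2^{5k/4+2}e^{-6k}$. So ABC assigns mass at least $7/8$ to the free regime.

Let $t$ be an erased pivotal leaf. By Lemma B.3(ii), on $\mathcal G$,
$$|\hat v_t-v(X_t)|\le\tfrac18,\qquad|\hat v_t^\epsilon-\tfrac12|\le\tfrac18.$$
Hence $(\hat v_t^\epsilon-\hat v_t)^2\ge1/16$. Each tree has at least $c_0^D\sqrt M/2$ such leaves on average, by Lemma B.3(iii). The coded regime has probability $1/2$, and the claim supplies another factor $1/2$. The average of $R_n^0$ over codes and schemes is therefore at least
$$\frac1n\cdot\frac12\cdot\frac12\cdot\frac1{16}\cdot\frac{Nc_0^D\sqrt M}2=\frac{c_0^D}{128\sqrt M}.$$
Fix a realisation for which $R_n^0$ is at least this large.

**Mixing.** For large $C$, (11) implies that $nS$, $e^{n\chi^2}$ and $c_0^{-D}$ are all at most $\rho^{0.04}$. Apply Lemma B.4 with $\tau=4/\rho$, including the flips in (4). The new chain satisfies $\rho^{-1}\le f\le\rho$, and
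$$|R_n-R_n^0|\le15\rho^{-0.46},\qquad R_n^0\ge\rho^{-0.06}/128.$$
Thus $R_n\ge c_0^D/(256\sqrt M)$ for large $C$. The bound on $M$ in (11) completes the proof. ∎

*Proof of Theorem 4.2.* Put $\pi_0=1/(1+K)$. Blurring preserves the bounds on $g_0/g_1$, so both $\pi$ and $\pi^\epsilon$ take values in $[\pi_0,1-\pi_0]$. Let
$$r=\mathbb E\log_2\big(2\pi(A|Y_1)\big)\le1.$$
By Pinsker's inequality, $r$ is bounded below in terms of $\Delta$.

Use the code of Section 3.1 with this rate, $k=\lceil C_1/\gamma\rceil$ and $n=N=\lfloor c_1k^2\rfloor$. We choose $c_1\le1$ small and then $C_1$ large, depending only on $K,\Delta,\delta$. In particular, we require $T\ge1$ and $\gamma n\ge4k$.

With probability $1-2^{-k}$, the signal is the codeword $c^*=c(u^*)$ of a uniform message. Otherwise it consists of independent fair bits. This needs at most $S=2^{k+2}$ states.

Condition on the coded regime and average over the code. The pairs $(c_j^*,Y_j)$ are then i.i.d. copies of $(A,Y_1)$. With $\theta=2\gamma/\pi_0\le1$, define
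$$w_j(z)=2\pi(z|Y_j),\qquad\tilde w_j(z)=2\pi^\epsilon(z|Y_j)\exp\big(\gamma-\theta\,\mathbb I\{z\ne c_j^*\}\big).$$
We have $w_j(0)+w_j(1)=2$ and
$$\tilde w_j(0)+\tilde w_j(1)\le2e^\gamma(1-\pi_0\theta/2)\le2.$$
Both $\log_2w_j(c_j^*)$ and $\log_2\tilde w_j(c_j^*)$ have mean $r$ and range at most $\log_2K$. For small $c_1$, Kolmogorov's inequality shows that each family satisfies (13) with probability at least $1-\delta/8$. For large $C_1$, Lemma B.1 gives an event of unconditional probability at least $1-\delta/2$ on which the regime is coded and both families satisfy (14). We work on this event.

The exact posterior gives weight $(1-2^{-k})2^{-T}w(u)$ to message $u$, and weight $2^{-k}$ to the free regime. By (14), the true message has posterior probability at least $1-\delta/4$ for large $C_1$.

For ABC, give each signal $z_{1:n}$ its prior probability times $\prod_j2\pi^\epsilon(z_j|Y_j)$. The free regime contributes exactly $2^{-k}$ to the total weight. Let $d$ be the Hamming distance from $c^*$, and let $\langle\cdot\rangle$ denote the ABC posterior mean. Applying (14) to $\tilde w$ gives
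$$\langle e^{-\theta d}\rangle\le2^ke^{-\gamma n}\big(2^{5k/4+2}+2^{-k}\big)\le e^{2k-\gamma n}\le e^{-\gamma n/2}.$$
By Jensen's inequality,
$$\sum_t|\hat v_t^\epsilon-c_t^*|=\langle d\rangle\ge\pi_0n/4.$$

Fix a code for which the event has probability at least $1-\delta/2$. The exact smoother then has time-averaged mean-square error at most $3\delta/4$. By Cauchy–Schwarz, that of the ABC smoother is at least $\pi_0^2/32$.

Finally, $\gamma\le\chi^2$ shows that $\log(nS)$ and $n\chi^2$ are at most a constant times $\chi^2/\gamma^2$, and that $\chi^2/\gamma^2\ge1$. Apply Lemma B.4 with $\tau=1/\rho$ and no flips. For large $C$ we have $nS\le\rho$, and each error changes by at most $\min(\delta/4,\pi_0^2/160)$. ∎

### B.1 Technical Results

**Lemma B.1.** *In the code of Section 3.1, fix $u^*$ and condition on $c^*=c(u^*)$. Fix non-negative weights such that $w_j(0)+w_j(1)\le2$ and*
$$\Big|\sum_{j\in J}\big(\log_2w_j(c_j^*)-r\big)\Big|\le k/4\quad\text{for every interval }J.\tag{13}$$
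*Put $w(u)=\prod_jw_j(c_j(u))$. If $k$ exceeds an absolute constant, then with probability at least $1-2^{-k/4}$,*
$$2^{3k/4}\le2^{-T}w(u^*)\le2^{5k/4+1},\qquad\sum_{u\ne u^*}w(u)\le2^{-k/4}w(u^*).\tag{14}$$

In both applications the weights are random. Given $u^*$ and $c^*$, they are independent of the other values of the $\Phi_j$, so we may condition on them.

*Proof.* The first assertion follows from (13) and $k\le rN-T<k+1$.

For $u\ne u^*$, split the positions where the messages differ into clusters, cutting whenever consecutive positions are more than $k$ apart. A cluster with endpoints $i\le i'$ changes exactly the windows indexed by
$$J=\mathbb Z\cap\big[i/r,(i'+k)/r\big)\subseteq\{1,\dots,N\}.$$
These intervals are disjoint for different clusters, and $r|J|\ge i'-i+k-1$.

On the changed windows, the bits $c_j(u)$ are independent and fair, so $\mathbb Ew_j(c_j(u))\le1$. Elsewhere they equal $c_j^*$. Each cluster therefore contributes to $\mathbb E[w(u)/w(u^*)]$ a factor of at most
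$$2^{-r|J|+k/4}\le2^{-(i'-i)}\,2^{1-3k/4}.$$
At most $2^{i'-i}$ clusters have these endpoints. Summing over all non-empty collections of clusters gives
$$\mathbb E\sum_{u\ne u^*}\frac{w(u)}{w(u^*)}\le\exp\big(T^22^{1-3k/4}\big)-1\le2^{-k/2}$$
for large $k$, since $T\le k^2$. Markov's inequality completes the proof. ∎

**Lemma B.2.** *There is $c_0\in(0,1]$ with the following property. Let $m\ge1$ and $r\in[1/3,2/3]$, and let $U$ contain each of $m$ positions independently with probability $r$. There is a random scheme, independent of $U$, for which $\mathbb EF(U)\in[1/3,2/3]$ and the expected number of pivotal positions is at least $c_0\sqrt m$.*

*Proof.* Let $d=\lfloor rm\rfloor$. Choose $\beta$ and the $d\times m$ matrix $G$ independently and uniformly. Given $|U|=u$, the row space of $G_U$ has at most $2^d$ elements, so $F=0$ with probability at most $2^{d-u}$. If $F=1$, the columns of $G_U$ are dependent, which has probability at most $2^{u-d}$. Therefore
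$$\mathbb P\big(F\ne\mathbb I\{|U|>rm\}\big)\le\mathbb E\,2^{-||U|-d|}=\mathcal O(m^{-1/2}).$$
The central limit theorem and Cauchy–Schwarz now give, uniformly in $r$ as $m\to\infty$,
$$\mathbb EF\to\frac12,\qquad\frac{\mathbb E[F\cdot(|U|-rm)]}{\sqrt{mr(1-r)}}\to\frac1{\sqrt{2\pi}}.$$
Since $F$ is increasing, its covariance with $\mathbb I\{i\in U\}$ equals $r(1-r)\mathbb P(i\text{ is pivotal})$. This is the Margulis–Russo identity. Summing it over $i$ proves the lemma for $m$ above an absolute constant.

For the remaining $m$, take $\beta=(1,0,\dots,0)$ and $G=0$. Then $\mathbb EF=r$, and exactly one position is pivotal. ∎

**Lemma B.3.** *The schemes in the tree of Section 3.2 can be drawn so that the root is open with probability in $[1/3,2/3]$, and the following hold.*

*(i) Fix the schemes and erasures. If the root is open, the unerased leaves determine its bit. Otherwise their law does not depend on its bit.*

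*(ii) An erased pivotal leaf is determined by the unerased leaves together with the root bit. If the root bit is fair, that leaf is fair given the unerased leaves.*

*(iii) The expected number of erased pivotal leaves is at least $c_0^D\sqrt M/2$.*

*Proof.* Apply Lemma B.2 level by level, starting from $r=1/2$. The subtrees at each level are independent, so each node's children are open independently with a common probability.

Part (i) follows by induction on the height. At an open node, the observed leaves determine the bits of the open children, and those determine the node's bit. At a closed node, the law of the open children's bits does not depend on the node's bit. Given all the children's bits, the observations in their subtrees are independent, and the laws of those under closed children do not depend on the bits.

For (ii), let $z$ be a fair root bit. The vector consisting of $z$ and the leaves is uniform on a linear subspace. Revealing the erased pivotal leaf $z_t$ opens the root. Hence $z$ is a linear function of $z_t$ and the unerased leaves. The coefficient of $z_t$ is one, because $z$ is independent of the unerased leaves by (i). So $z_t$ equals $z$ plus a function of the unerased leaves, which proves both assertions.

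For (iii), a leaf is pivotal exactly when each non-root node on its path to the root is pivotal for its parent. Each of these events depends only on the parent's scheme and the sibling subtrees, so they are independent. The expected numbers of pivotal positions therefore multiply, giving at least $\prod_ic_0\sqrt{m_i}$. Whether a leaf is pivotal is independent of whether it is erased. ∎

**Lemma B.4.** *Consider a time-inhomogeneous chain on $S$ states, run for $n$ steps. Add a clock modulo $n$ to the state, and complete the transitions arbitrarily. At each time, with probability $\tau$, replace the enlarged state by a uniform one. Optionally, also flip each emitted bit with probability $\tau$, as in (4). Assume $2n\tau\le1$.*

*The new chain is homogeneous and satisfies $\tau\le f\le nS$. The expected squared difference between any two of $v(X_t),\hat v_t,\hat v_t^\epsilon$ changes by at most $5(2n\tau e^{n\chi^2})^{1/2}$.*

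*Proof.* The bounds on $f$ are immediate. Let $E$ be the event that a replacement or flip occurs. Then $\mathbb P(E)=\mathbb P^\epsilon(E)\le2n\tau$. Conditionally on $E^c$, both models are the original ones. Hence the exact and ABC smoothers change by at most $\mathbb P(E|Y)$ and $\mathbb P^\epsilon(E|Y)$, respectively.

By Cauchy–Schwarz and (6),
$$\mathbb E\,\mathbb P^\epsilon(E|Y)\le\big(\mathbb E^\epsilon e^{2\psi}\big)^{1/2}\,\mathbb P^\epsilon(E)^{1/2}\le\big(2n\tau e^{n\chi^2}\big)^{1/2}.$$
All three variables lie in $[0,1]$. Each expected squared difference therefore changes by at most
$$\mathbb P(E)+2\,\mathbb E\,\mathbb P(E|Y)+2\,\mathbb E\,\mathbb P^\epsilon(E|Y)\le5\big(2n\tau e^{n\chi^2}\big)^{1/2}.\qquad∎$$
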